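# THE UNIVERSAL LIMIT LAWS OF STATISTICAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*(case of independent collectives, each observation being negligible)*

Von Mises,[1] and after him Garti[2] for several dimensions, showed that Gauss's law is not reserved for sums. Their result may be described as follows.

Let $X_1,\dots,X_n$ be independent observations, drawn from collectives whose distributions need not be equal, and let $S_n$ be their empirical distribution. If $f$ is twice differentiable and its derivatives satisfy suitable conditions, then
$$H_nf\{S_n\}-K_n$$
has a Gaussian limit for certain constants $H_n,K_n$. The collectives affect the position and the scale of the law, but not its shape. Later work has weakened the differentiability required,[3] and Gauss's law still enters through a linear term.

We take up the opposite question. *If nothing is assumed about the form of $f$, which limit laws can have a shape that does not depend on the collectives?* We keep only the classical condition that the largest effect of redrawing one observation tends to zero in probability. A law is called universal if every non-degenerate limit obtained under this condition has its shape. There are three results.

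**1°** The universal laws are exactly Gauss's law and Pearson's curves of types IV and V (§ 4). They include the laws of Student and Cauchy and the inverse gamma laws. If a function has any other limit law under the same condition, then it has a continuum of limit laws of different shapes.

**2°** Consider all systems of collectives for which the variance is of order one and the largest effect tends to zero in fourth mean. If the skewness and the kurtosis have the same finite limits for all these systems, then the standardized law itself converges, to the Pearson curve with those moments (§ 5).

**3°** Suppose that all distributions on a given set are admitted, and that the variance of $H_nf\{S_n\}$ is uniformly bounded. Then no negligibility need be assumed, and a shape independent of the collectives must be Gaussian. Gauss's law holds whenever the variance stays away from zero if and only if, in all these cases, the skewness tends to 0 and the kurtosis to 3 (§ 6).

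The functions that realize types IV and V are explicit, but they are very irregular and are built for the purpose.

The converse theorems known to us assume a structure. Those of Mammen and of Fang and Santos, for example, deduce normality from the validity of the bootstrap, for linear statistics and for directionally differentiable maps of asymptotically Gaussian estimators respectively.[4] The results closest to 2° are the fourth moment theorems of de Jong and of Nualart and Peccati, and their extension to Pearson limits by Bourguin, Campese, Leonenko and Taqqu.[5] These concern a single distribution, and a function lying in a chaos of fixed order. Here the function is arbitrary and the distributions vary.

Three ideas are borrowed. Types IV and V are known to be the stationary laws of linear stochastic equations.[6] The principle that a finite-dimensional family preserved by a continuous random evolution must satisfy a differential equation is familiar from the theory of interest rates.[7] Our examples combine Euler's scheme with decreasing steps and the martingale behaviour of lacunary trigonometric series.[8]

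**Definitions**

Fix a class $\mathcal C$ of distributions on $\mathbb R^k$, not all of them point masses. We suppose that, together with $V$, it contains $V(\cdot\mid\Gamma)$ for every Borel set $\Gamma$ with $V(\Gamma)>0$. One may take all distributions on a given Borel set, all continuous (atomless) distributions, or all distributions with a density.

An *experiment* of size $n$ is a vector $X=(X_1,\dots,X_n)$ of independent observations with distributions in $\mathcal C$. In a *sequence of experiments* the size $n$ tends to infinity, possibly along a subsequence, and the distributions may change with $n$.

For each $n$ we are given a real Borel function $Y_n(X)$. The case in view is $Y_n=H_nf\{S_n\}$ with a given sequence $H_n$, but our necessary conditions do not use symmetry.

Let $X'$ be an independent copy of $X$, and let $X^{(\nu)}$ be $X$ with $X_\nu$ replaced by $X'_\nu$. Put
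$$D_n=\max_{\nu\le n}\,\bigl|Y_n(X)-Y_n(X^{(\nu)})\bigr| .$$
A sequence of experiments is *regular* if $D_n\to0$ in probability. A *limit law* of $(Y_n)$ is a non-degenerate weak limit of $Y_n-K_n$ along a regular sequence, for some constants $K_n$.

Two laws have the same *type* if one is the image of the other under a map $x\mapsto a+bx$ with $b>0$. We say that $L$ is the *universal law* of $(Y_n)$ if there are limit laws and all of them have the type of $L$.

For sums, the classical central limit theorem says that every limit law is Gaussian. By Taylor's formula the same is true of $\sqrt n\,f\{S_n\}$, when $f$ is a continuously differentiable function of finitely many moments and the collectives lie in a fixed bounded set.

We denote by $\mathcal P$ the set of laws obtained by invertible affine maps from the following densities, written without their constant factors:

$$\text{(G)}\quad e^{-x^2/2},$$
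$$\text{(IV)}\quad (1+x^2)^{-(\kappa+1)/2}\,e^{\alpha\arctan x}\qquad(\kappa>0,\ \alpha\in\mathbb R),$$
$$\text{(V)}\quad x^{-\kappa-1}e^{-1/x}\ \text{ on } x>0\qquad(\kappa>0).$$

In the last two cases the absolute moment of order $p>0$ is finite exactly when $p<\kappa$.

We write $\mu(\chi)=\int\chi\,d\mu$. Weak convergence is metrized by $d(\mu,\mu')=\sup|\mu(\chi)-\mu'(\chi)|$, the supremum being over 1-Lipschitz functions with values in $[0,1]$. The letters $c,C$ denote positive constants which may change from line to line.

## § 1. Preliminary lemmas

**1.1.** Fix an experiment, and omit the index $n$ from $Y_n$ and $D_n$. Let $\mathcal F_j$ be generated by $X_1,\dots,X_j$, and let $\mu_j$ be the conditional law of $Y$ given $\mathcal F_j$. Thus $\mu_0$ is the law of $Y$, and $\mu_n$ is a point mass. For every stopping time $\tau\le n$ we have $E\mu_\tau=\mu_0$.

Given $\mathcal F_j$,
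$$Y(X)\text{ has law }\mu_j,\qquad Y(X^{(j)})\text{ has law }\mu_{j-1},\qquad |Y(X)-Y(X^{(j)})|\le D. \tag{1}$$

Conditioning on some observations amounts to replacing their collectives by point masses. The first lemma shows that this can be imitated within $\mathcal C$.

**1.2. Lemma.** *For each $j$ and almost every value of $(X_1,\dots,X_j)$, there are experiments of size $n$, with expectations $E^m$ $(m=1,2,\dots)$, in which the law of $Y$ tends to $\mu_j$ and*
$$\limsup_m E^m[D\wedge1]\le E[D\wedge1\mid\mathcal F_j].$$
*If $ED^4<\infty$, they can be chosen so that also the first four moments of $Y$ tend to those of $\mu_j$, and $\limsup_mE^mD^4\le E[D^4\mid\mathcal F_j]$.*

*Proof.* Let $\mathcal G_m$ record the dyadic cubes of side $2^{-m}$ that contain $X_1,\dots,X_j$. Given an atom of $\mathcal G_m$ of positive probability, the observations are independent and have distributions in $\mathcal C$. These are our experiments.

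For $\nu\le j$, let $X^{\nu,m}$ be obtained by redrawing $X_\nu$ within its cube. The quantity $D$ of the conditioned experiment is at most $D+\Delta_m$, where
$$\Delta_m=\sum_{\nu\le j}|Y(X)-Y(X^{\nu,m})| .$$
If $Y$ is bounded and continuous, then $\Delta_m\to0$ boundedly. Since $X^{\nu,m}$ has the same law as $X$, approximation gives $\Delta_m\to0$ in probability for every $Y$, and in $L^4$ if $Y\in L^4$. The latter holds when $ED^4<\infty$, because $Y(X)-Y(X')$ is then a sum of $n$ terms in $L^4$.

Along a subsequence of $m$, the conditional expectation of $\Delta_m\wedge1$ given $\mathcal G_m$ therefore tends to zero almost surely. So does that of $\Delta_m^4$ in the second case. Finally, $E[W\mid\mathcal G_m]\to E[W\mid\mathcal F_j]$ almost surely for every integrable $W$. Apply this to $D\wedge1$, to $\chi(Y)$ for $\chi$ in a countable family that determines weak convergence, and in the second case to $D^4,Y,\dots,Y^4$. ∎

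**1.3. Lemma.** *Suppose that $Y_n-K_n$ tends in law to $L$ along a regular sequence. Let $\mu_j$ denote the conditional laws of $Y_n-K_n$, and for each $n$ let $\tau$ be a stopping time with $1\le\tau\le n$. Along a subsequence, $\mu_\tau$ and $\mu_{\tau-1}$ converge in distribution to the same random law $\mu$. One has $E\mu=L$, and almost surely $\mu$ is either degenerate or a limit law of $(Y_n)$.*

*Proof.* By Markov's inequality and Prokhorov's theorem, a family of random laws is tight whenever its expectations form a tight family. Since $E\mu_\tau\to L$, a subsequence of $\mu_\tau$ converges in distribution to some $\mu$ with $E\mu=L$.

Doob's inequality gives $\max_jE[D\wedge1\mid\mathcal F_j]\to0$ in probability. By (1), it follows that $d(\mu_\tau,\mu_{\tau-1})\to0$ in probability.

Let $\lambda$ belong to the support of the distribution of $\mu$, and let $\varepsilon>0$. For large $n$ in the subsequence, the inequalities
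$$d(\mu_\tau,\lambda)<\varepsilon,\qquad E[D\wedge1\mid\mathcal F_\tau]<\varepsilon$$
hold together with positive probability. Lemma 1.2 supplies an experiment in which the law of $Y_n-K_n$ is within $\varepsilon$ of $\lambda$ and $E[D\wedge1]<\varepsilon$. Hence $\lambda$ is a weak limit along a regular sequence. ∎

## § 2. Some formulas for Pearson's curves

In this section $Q$ denotes a non-zero polynomial of degree at most two which is *non-negative on the whole line*, and $\ell$ a polynomial of degree at most one. The condition on $Q$ is what excludes Pearson's other curves, such as the gamma and beta laws.

**2.1. Lemma.** *A non-degenerate law $L$ belongs to $\mathcal P$ if and only if, for some $Q$ and $\ell$,*
$$\int(Q\chi''+\ell\chi')\,dL=0\qquad\text{for all }\chi\in C_c^\infty(\mathbb R). \tag{2}$$

*Proof.* Equation (2) says that $(QL)'-\ell L$ is a constant in the sense of distributions. Test it against $R^{-1}\omega(x/R)$, where $\omega\in C_c^\infty$ and $\int\omega=1$. The constant equals
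$$-\int\bigl[R^{-2}Q(x)\,\omega'(x/R)+R^{-1}\ell(x)\,\omega(x/R)\bigr]\,dL(x).$$
This tends to zero as $R\to\infty$, by bounded convergence. Thus (2) is equivalent to $(QL)'=\ell L$. On each interval where $Q>0$, the law then has a density proportional to
$$Q^{-1}\exp\int\ell/Q .$$

After an affine change of variable and multiplication by a constant, $Q$ is $1$, $1+x^2$ or $x^2$. In the first case integrability gives a Gaussian law. In the other two, write
$$\ell(x)=\alpha+(1-\kappa)x. \tag{3}$$
For $Q=1+x^2$ we obtain (IV), and integrability means $\kappa>0$.

For $Q=x^2$ the density on the two half-lines is $c_\pm|x|^{-\kappa-1}e^{-\alpha/x}$. If $\alpha=0$, integrability forces $c_\pm=0$, so $L$ is degenerate. Otherwise a linear change of variable makes $\alpha=1$. Then $c_-=0$, $c_+>0$ and $\kappa>0$. Since $QL$ is now a smooth function, $\ell L$ has no atom at zero, and neither has $L$. We obtain (V).

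Conversely, each of the three densities satisfies $(QL)'=\ell L$ for the corresponding pair. ∎

**2.2.** The next lemma will be used in two situations. In the first, $\Lambda$ is integration against a law, and the test functions are those of $C_c^\infty$. In the second, $\Lambda$ is a linear form on the polynomials of degree at most four, and these are the test functions. In both cases
$$U_\chi(a,b)=\Lambda[\chi(a+bx)]$$
is smooth for $b>0$. Its gradient and Hessian at $(0,1)$ are
$$g_\chi=\bigl(\Lambda[\chi'],\ \Lambda[x\chi']\bigr),\qquad h_\chi=\begin{pmatrix}\Lambda[\chi'']&\Lambda[x\chi'']\\ \Lambda[x\chi'']&\Lambda[x^2\chi'']\end{pmatrix}. \tag{4}$$

**2.3. Lemma.** *Either some $U_\chi$ has a strict local minimum at $(0,1)$, or there are $Q$ and $\ell$ such that $\Lambda[Q\chi''+\ell\chi']=0$ for all test functions.*

*Proof.* If the first alternative fails, the linear space $\{h_\chi:g_\chi=0\}$ misses the open convex cone of positive definite matrices. By separation, there is a non-zero positive semidefinite matrix $M$ such that $\operatorname{tr}(Mh_\chi)=0$ whenever $g_\chi=0$. Hence there is a vector $v$ with $\operatorname{tr}(Mh_\chi)+v\cdot g_\chi=0$ for every $\chi$. Take
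$$Q=M_{11}+2M_{12}x+M_{22}x^2,\qquad \ell=v_1+v_2x .\qquad∎$$

## § 3. The arithmetic case: functions of one frequency

**3.1.** Fix a Borel set $\Gamma$. Let $N$ be the number of observations that fall in $\Gamma$, and put $s_n^2=\operatorname{Var}N$. The classical condition for $N$ to be asymptotically Gaussian is $s_n\to\infty$. We construct a function of $N$ which, under the same condition, has a prescribed limit of type IV or V.

Let $L$ have density (IV) or (V). Put $q=1$ in the first case, and $q=0$, $\alpha=1$ in the second. Then $L$ satisfies (2) with $Q=q^2+x^2$ and with $\ell$ as in (3).

For real $x$ and $j\ge1$, put
$$\theta_j=2\pi x/3^j,\qquad \eta_j=\eta/\sqrt j,$$
$$A_j(x)=1+2\eta_j\sin\theta_j+(1-\kappa)\eta_j^2,\qquad B_j(x)=2q\eta_j\cos\theta_j+\alpha\eta_j^2 .$$
The constant $\eta>0$ is chosen so small that $\frac12\le A_j\le2$. Define
$$y_0(x)=0,\qquad y_j(x)=A_j(x)\,y_{j-1}(x)+B_j(x). \tag{5}$$
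The function $y_j$ has period $3^j$. Our statistic is $y_n(N)$.

**3.2. Theorem**

**1°** *For every sequence of experiments with $s_n\to\infty$, there are $H_n>0$ and $K_n$ such that, with $Y_n=H_ny_n(N)$, the law of $Y_n-K_n$ tends to $L$. For $0<p<\kappa$, the moments $E|Y_n-K_n|^p$ are bounded and $ED_n^p\to0$.*

**2°** *If $s_n$ is bounded and $D_n\to0$ in probability, then $H_ny_n(N)-K_n$ has no non-degenerate limit, whatever the constants $H_n,K_n$.*

**3.3. *Proof***

**3.3.1. *The uniform case.*** Let $x$ be uniform on the residues modulo $3^m$. We show that, as $m\to\infty$,
$$\sup_mE|y_m|^p<\infty\quad(0<p<\kappa),\qquad y_m\to L\text{ in law},\qquad y_m(x+1)-y_m(x)\to0\text{ in probability}. \tag{6}$$

Let $j\le m$, and let $E'$ denote expectation given $x$ modulo $3^{j-1}$. This residue determines $y_{j-1}(x)$ and $y_{j-1}(x+1)$. Given the residue, $\theta_j$ is uniform on three equally spaced points of the circle. Hence $\sin\theta_j$, $\cos\theta_j$ and their product have conditional mean zero, and their squares have conditional mean $\frac12$.

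Write $y=y_{j-1}$. The increment $y_j-y$ has conditional mean $\eta_j^2\ell(y)$ and conditional variance $2\eta_j^2Q(y)$. Its absolute value is at most $C\eta_j(1+|y|)$. Put $\mathcal Aw=Qw''+\ell w'$. If $|w^{(i)}(y)|\le C(1+|y|)^{p-i}$ for $i=2,3$, Taylor's formula gives
$$E'w(y_j)=w(y)+\eta_j^2\,\mathcal Aw(y)+O(\eta_j^3)(1+|y|)^p. \tag{7}$$

Take $w=(1+y^2)^{p/2}$ with $0<p<\kappa$. At infinity $\mathcal Aw/w$ tends to $p(p-\kappa)<0$. For large $j$ we therefore have
$$Ew(y_j)\le(1-c\eta_j^2)\,Ew(y_{j-1})+C\eta_j^2 .$$
This proves the first assertion of (6).

For the second, consider the diffusion with generator $\mathcal A$,
$$dy=\sqrt2\,(q\,dW+y\,dW')+\ell(y)\,dt,$$
where $W,W'$ are independent Brownian motions. Its solution starting from $y$ is $a_ty+b_t$, with
$$a_t=\exp(\sqrt2\,W'_t-\kappa t)\longrightarrow0 .$$
All moments of $a_t$ and $b_t$ are bounded on bounded time intervals. The diffusion is recurrent on $\mathbb R$ in case (IV), and on $(0,\infty)$ in case (V), since the scale density $\exp(-\int\ell/Q)$ is integrable at neither end. Its normalized speed measure is $L$, which is therefore invariant.

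For $\chi\in C_c^\infty$ put $w_t(y)=E\chi(a_ty+b_t)$. Comparison with a solution whose starting point has law $L$ shows that $w_t\to L(\chi)$ locally uniformly as $t\to\infty$.

Wherever $\chi^{(i)}(a_ty+b_t)\ne0$ we have $|a_ty|\le C+|b_t|$. Hence $(1+|y|)^i|w_t^{(i)}(y)|$ is bounded for $i\le4$ and bounded $t$. Thus (7) applies to $w_t$ with $p=0$. Moreover $\partial_tw_t=\mathcal Aw_t$, and $\partial_t^2w_t=\mathcal A^2w_t$ is bounded.

Fix $R>1$, and put $m'=\lfloor m/R\rfloor$ and $t_j=\sum_{j<i\le m}\eta_i^2$. For $m'<j\le m$ we obtain
$$Ew_{t_j}(y_j)=Ew_{t_{j-1}}(y_{j-1})+O(\eta_j^3).$$
Summing gives $E\chi(y_m)=Ew_{t_{m'}}(y_{m'})+o(1)$, where $t_{m'}\to\eta^2\log R$. The variables $y_{m'}$ are tight, so letting $R\to\infty$ proves that $E\chi(y_m)\to L(\chi)$.

For the third assertion, put $u_j=y_j(x+1)-y_j(x)$. By (5),
$$|u_j|\le A_j(x)\,|u_{j-1}|+C3^{-j}\bigl(1+|y_{j-1}(x+1)|\bigr).$$
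Take $0<p<\min(1,\kappa)$. We have $E'A_j^p=1-p(\kappa-p)\eta_j^2+O(\eta_j^3)$. For large $j$ it follows that
$$E|u_j|^p\le(1-c\eta_j^2)\,E|u_{j-1}|^p+C3^{-jp}.$$
Since $\sum\eta_j^2=\infty$, we get $E|u_j|^p\to0$. This completes (6).

**3.3.2. *Proof of the first proposition.*** We use three standard facts about a sum $N$ of independent indicators. Its law is unimodal, its largest atom is at most $C/s_n$, and each moment of $(N-EN)/s_n$ is bounded when $s_n\ge1$.

Let $m$ be the largest integer with $3^m\log m\le s_n$. Then $m\to\infty$, and for large $n$ we have $m\le n$ and
$$\log m\le s_n/3^m\le3\log(m+1).$$
By unimodality, $\sum_i|P(N=i+1)-P(N=i)|\le C/s_n$. Each residue modulo $3^m$ therefore has probability $3^{-m}(1+O(1/\log m))$. Consequently (6) remains true with $N$ or $N\pm1$ in place of $x$.

It remains to show that the steps $m+1,\dots,n$ of (5) act nearly as a fixed affine map. With $\Pi_j=A_{j+1}\cdots A_n$ we have
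$$y_n=\Pi_m\,y_m+\sum_{j=m+1}^n\Pi_jB_j .$$
Put
$$x_0=EN,\qquad H_n=1/\Pi_m(x_0),\qquad K_n=H_n\sum_{j=m+1}^n\Pi_j(x_0)B_j(x_0).$$
Then $H_ny_n(x)-K_n=a(x)y_m(x)+b(x)$, where $a(x)=\Pi_m(x)/\Pi_m(x_0)$ and
$$b(x)=\sum_{j=m+1}^n\frac{\Pi_j(x_0)}{\Pi_m(x_0)}\left[\left(\frac{\Pi_j(x)}{\Pi_j(x_0)}-1\right)B_j(x)+B_j(x)-B_j(x_0)\right].$$

Let $z=|x-x_0|/3^m$. For $i>m$,
$$|\log A_i(x)-\log A_i(x_0)|+|B_i(x)-B_i(x_0)|\le C\eta_m\min(1,\,z3^{m-i}).$$
For $j\ge m$, the sum of these bounds over $i>j$ is at most $C\eta_mz3^{m-j}$, and also at most $C\log(2+z)$. Since $|e^t-1|\le|t|e^{|t|}$,
$$\left|\frac{\Pi_j(x)}{\Pi_j(x_0)}-1\right|\le C\eta_m3^{m-j}(2+z)^C .$$
We also have $\Pi_j(x_0)/\Pi_m(x_0)\le2^{j-m}$. Summing a geometric series of ratio $2/3$ gives
$$|a(x)-1|+|b(x)|\le C\eta_m(2+z)^C .$$

For $x=N$ or $N\pm1$, every $L^r$ norm of $z$ with $r<\infty$ is $O(\log m)$, whereas $\eta_m=\eta/\sqrt m$. Thus $a-1$ and $b$ tend to zero in every such norm. By (6) and Hölder's inequality, $Y_n-K_n$ tends in law to $L$, and its moments of order $p<\kappa$ are bounded. The same argument applies to
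$$D_n\le H_n|y_n(N+1)-y_n(N)|+H_n|y_n(N)-y_n(N-1)|.$$
The right side tends to zero in probability and has bounded moments of every order below $\kappa$. Hence $ED_n^p\to0$.

**3.3.3. *Proof of the second proposition.*** Fix $\varepsilon>0$. The integers $i$ with $P(N=i)\ge\varepsilon$ form an interval $I$ of at most $1/\varepsilon$ points.

Let $i,i+1\in I$. With probability at least $\varepsilon^2$, the count for $X$ is $i$ and the count for $X'$ is $i+1$. Some single replacement then raises the count, so
$$D_n\ge H_n|y_n(i+1)-y_n(i)|.$$
Consequently the oscillation of $H_ny_n$ on $I$ tends to zero.

By Chebyshev's inequality, $P(N\notin I)\le(2R+1)\varepsilon+s_n^2/R^2$ for every $R>0$. This can be made arbitrarily small by choosing first $R$ and then $\varepsilon$. Every weak limit is therefore degenerate. ∎

## § 4. The general classification

**4.1.** We return to an arbitrary sequence of Borel functions $Y_n$ and an arbitrary class $\mathcal C$, as in the Definitions. No moments are assumed.

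**4.2. Theorem**

**1°** *If $(Y_n)$ has a limit law outside $\mathcal P$, then its limit laws belong to a continuum of different types. In particular, every universal law belongs to $\mathcal P$.*

**2°** *Every law of $\mathcal P$ is the universal law of a sequence of symmetric functions $Y_n$. If the distributions of $\mathcal C$ are continuous, one can take $Y_n=H_nf\{S_n\}$, with a single function $f$ defined on empirical distributions.*

**4.3. *Proof***

**4.3.1.** Suppose that $L\notin\mathcal P$ is a limit law and that there are fewer than continuum many types. By stopping the conditional laws, we shall write $L$ as an average of nearby laws of its own type, all different from $L$. Section 2 forbids this.

Indeed, Lemmas 2.1 and 2.3 give a function $\chi\in C_c^\infty$ for which $\int\chi(a+bx)\,dL$ has a strict local minimum at $(0,1)$. By the theorem on convergence of types, the images of $L$ under $x\mapsto a+bx$, $b>0$, approach $L$ only when $(a,b)\to(0,1)$. For small $\varepsilon>0$ we therefore have
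$$\mu(\chi)>L(\chi)\quad\text{whenever $\mu$ has the type of $L$ and } d(\mu,L)=\varepsilon. \tag{8}$$

We also need a continuous measure of the difference between types. For $\mu$ near $L$, define first $b>0$ and then $a$ by
$$\iint\frac{|x-y|}{b+|x-y|}\,d\mu\,d\mu=\iint\frac{|x-y|}{1+|x-y|}\,dL\,dL,$$
$$\int\arctan\frac{x-a}{b}\,d\mu=\int\arctan x\,dL .$$
The left sides are jointly continuous, and strictly decreasing in $b$ and in $a$ respectively. Near $L$ the solutions therefore exist, are unique, and depend continuously on $\mu$.

Let $\mu^\circ$ be the image of $\mu$ under $x\mapsto(x-a)/b$, and put $\rho(\mu)=d(\mu^\circ,L)$. The function $\rho$ is continuous, is constant on each type, and vanishes exactly on the type of $L$.

Fix $\varepsilon$ so small that (8) holds, and that the ball of radius $2\varepsilon$ about $L$ lies in the domain of $\rho$ and contains no point mass.

**4.3.2. *Proof of the first proposition.*** Since there are fewer than continuum many types, there are arbitrarily small $r>0$ which are not the value of $\rho$ at any limit law. Fix such an $r$, and consider the open set
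$$O_r=\{\mu:\ d(\mu,L)<\varepsilon,\ \rho(\mu)<r\}.$$

Take a regular sequence along which $Y_n-K_n\to L$. Let $\tau$ be the first $j$ for which the conditional law $\mu_j$ of $Y_n-K_n$ lies outside $O_r$. We have $\tau\le n$, because $\mu_n$ is a point mass. For large $n$ we have $\tau\ge1$, because $\mu_0\to L$.

Lemma 1.3 gives a random law $\mu^r$ with $E\mu^r=L$. As the limit of $\mu_{\tau-1}$, it lies almost surely in the closure of $O_r$. As the limit of $\mu_\tau$, it lies outside $O_r$. It is non-degenerate, hence a limit law, and so $\rho(\mu^r)\neq r$. Therefore, almost surely,
$$d(\mu^r,L)=\varepsilon,\qquad\rho(\mu^r)\le r .$$

The random laws $\mu^r$ are tight, since they all have expectation $L$. Letting $r\to0$ along a subsequence, we obtain a random law $\mu$ with $E\mu=L$ and, almost surely,
$$d(\mu,L)=\varepsilon,\qquad\rho(\mu)=0 .$$
By (8), $E\mu(\chi)>L(\chi)$. This contradicts $E\mu=L$.

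**4.3.3. *Proof of the second proposition.*** Choose $V\in\mathcal C$ and a Borel set $\Gamma$ with $0<V(\Gamma)<1$. Gauss's law is universal for $\sqrt n\,S_n(\Gamma)$.

For (IV) and (V), take $Y_n=H_ny_n(N)$, where $H_n$ is given by Theorem 3.2 for collectives all equal to $V$. Then $L$ is a limit law. Along any other regular sequence with a non-degenerate limit, part 2° of that theorem forces $s_n\to\infty$. Part 1° and the convergence of types then show that the limit has the type of $L$. Mirror images are obtained from $-Y_n$.

Finally, for an empirical distribution $S$, put $f\{S\}=y_m(i)$, where $m$ is the number of atoms of $S$ and $i$ is the number of those in $\Gamma$. For continuous collectives there are almost surely no ties, and so $f\{S_n\}=y_n(N)$. ∎

**4.4. *Remarks***

1\. *The first proposition is local.* Let $Z_n\ge0$ be further statistics, and admit only the regular sequences along which $Z_n\to0$ in probability. The proposition remains true: replace $D\wedge1$ by $(D+Z_n)\wedge1$ in § 1. One may, for instance, require certain empirical moments to approach given values. This is the appropriate setting for the correlation coefficient, which is smooth only where the variances are positive.

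2\. *Unequal collectives are essential.* Let $F^{-1}$ be the quantile function of any law, with an arbitrary finite value at zero. Evaluate it at the fractional part of $N/\log n$. For identical collectives with any fixed $V$ such that $0<V(\Gamma)<1$, this fractional part is asymptotically uniform. Since $F^{-1}$ is continuous almost everywhere, the sequence is regular and the limit is the given law. Independence of $V$ alone thus imposes no restriction.

3\. *An example in two dimensions.* Let $f\{S_n\}$ be the length of the longest chain of observations that increases in both coordinates, and let $H_n=n^{-1/6}$. One observation changes $f$ by at most one. For uniform points in a square the limit is the Tracy–Widom law,[9] which has all its moments and is not Gaussian. This function therefore has a continuum of limit types at the same scale, even among collectives with densities.

## § 5. The skewness and the kurtosis

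**5.1.** A sequence of experiments is *regular of order four* if $\operatorname{Var}Y_n$ stays between two positive constants and $ED_n^4\to0$. For sums this is Liapounoff's condition of order four. The skewness and the kurtosis are the third and fourth moments of
$$\widetilde Y_n=(Y_n-EY_n)\big/\sqrt{\operatorname{Var}Y_n}.$$

**5.2. Theorem**

*Suppose that there are sequences regular of order four, and that along all of them the skewness tends to $\gamma$ and the kurtosis to $\beta<\infty$.*

**1°** *There is a law $L\in\mathcal P$ whose first four moments are $0,1,\gamma,\beta$. It is Gauss's law if $\gamma=0$ and $\beta=3$.*

**2°** *Along every sequence regular of order four, the law of $\widetilde Y_n$ tends to $L$.*

**5.3. *Proof***

**5.3.1.** Fix such a sequence. We may suppose that $Y=\widetilde Y_n$, since shifts, and factors lying between two positive constants, do not affect the hypothesis.

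Let $\Lambda$ be the linear form that takes the values $1,0,1,\gamma,\beta$ at $1,x,\dots,x^4$. For polynomials $\pi$ of degree at most four, define $U_\pi$ as in 2.2.

Let $z_j=(a_j,b_j)$ be the mean and the standard deviation of $\mu_j$, so that $z_0=(0,1)$. Put
$$e_j=E[D^4\mid\mathcal F_j]^{1/4},\qquad\varepsilon_n=e_0^{1/2}.$$
Then $\varepsilon_n\to0$, and (1) gives $|z_j-z_{j-1}|\le2e_j$.

Let $G$ be a compact rectangle in the half-plane $b>0$, with $z_0$ in its interior. Let $\tau$ be the first $j$ for which $z_j\notin G$ or $e_j>\varepsilon_n$. For large $n$ we have $1\le\tau\le n$, since $b_n=0$. Put $R_n=e_\tau+e_\tau^4$. From $Ee_\tau^4=e_0^4$ we get
$$P(e_\tau>\varepsilon_n)\to0,\qquad ER_n\to0 .$$

Uniformly over polynomials $\pi$ with bounded coefficients, we have almost surely
$$|\mu_j(\pi)-U_\pi(z_j)|\le o(1)+CR_n\mathbf 1_{\{j=\tau\}}\qquad(0\le j\le\tau), \tag{9}$$
where the term $o(1)$ is not random and does not depend on $j$.

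To see this, first let $j<\tau$, so that $z_j\in G$ and $e_j\le\varepsilon_n$. If (9) failed, Lemma 1.2 would supply a sequence regular of order four along which the skewness or the kurtosis stays away from its prescribed limit. In particular $\mu_{\tau-1}$ has a bounded fourth moment. By (1) and Hölder's inequality, both $\mu_j(\pi)$ and $U_\pi(z_j)$ change by at most $CR_n$ between $j=\tau-1$ and $j=\tau$. This proves (9).

**5.3.2. *Proof of the first proposition.*** Optional stopping and (9) give $EU_\pi(z_\tau)\to U_\pi(z_0)$, and hence $EU_\pi(z_{\tau-1})\to U_\pi(z_0)$. The point $z_{\tau-1}$ lies in $G$. With probability tending to one, it is within $2\varepsilon_n$ of the boundary. Since $G$ can be arbitrarily small, no $U_\pi$ has a strict local minimum at $z_0$.

Lemma 2.3 therefore gives a non-zero polynomial $Q=c_0+c_1x+c_2x^2\ge0$ and a polynomial $\ell$ such that $\Lambda[Q\pi''+\ell\pi']=0$. Taking $\pi=x$ and $\pi=x^2$ shows that $\ell=-(c_0+c_2)x$. As $c_0+c_2>0$, we can normalize so that $\ell=-x$. Taking also $\pi=x^3$ and $\pi=x^4$, we obtain
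$$c_0+c_2=1,\qquad 2(c_1+c_2\gamma)=\gamma,\qquad 3(c_0+c_1\gamma+c_2\beta)=\beta . \tag{10}$$
Eliminating $c_1$ gives
$$(\beta-\gamma^2)(1-3c_2)=3c_0+\tfrac12\gamma^2 .$$
From $E(Y^2-\gamma Y-1)^2\ge0$ we get $\beta-\gamma^2\ge1$. Hence $c_2\le\frac13$ and $c_0\ge\frac23$. The right side is then positive, so $c_2<\frac13$.

If $c_2=0$, then $Q=1$, and we take for $L$ the standard Gaussian law. By (10), this is the case when $\gamma=0$ and $\beta=3$.

If $c_2>0$, reduce the pair $(Q,-x)$ as in Lemma 2.1. We find $\kappa=1+1/c_2>4$. When $Q$ has a double root, that root is not zero, since $c_0>0$; thus $\alpha\neq0$. In either case there is a law $L\in\mathcal P$ that satisfies (2) for this pair and has a finite fourth moment.

By truncation, (2) extends to $x,\dots,x^4$. Since $c_2<\frac13$, these four equations determine the first four moments of $L$ one after another. The moments therefore agree with those of $\Lambda$.

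**5.3.3. *Proof of the second proposition.*** Fix $\chi\in C_c^\infty$ and put
$$u(a,b)=\int\chi(a+bx)\,dL(x)\qquad(b\ge0).$$
We first show that for each $z\in G$ there is a polynomial $\pi_z$, of degree at most four, such that $U_{\pi_z}$ agrees with $u$ to second order at $z$.

By an affine change of variable it suffices to treat $z=(0,1)$. Gradients and Hessians form a space of dimension five. By (2) and (4), those of $u$ and of every $U_\pi$ lie in the same hyperplane. If the gradient and Hessian of $U_\pi$ vanish, then $\pi''$ is orthogonal to $1,x,x^2$ in $L^2(L)$. Hence $\pi''=0$, and then $\pi'=0$. The four monomials $x,\dots,x^4$ therefore give a basis of the hyperplane. Adding a constant matches the value of $u$.

The coefficients of $\pi_z$ depend continuously on $z$, and $u$ is bounded. Thus, for $z\in G$ and every $z'$ in the half-plane $b\ge0$,
$$|u(z')-U_{\pi_z}(z')|\le C\bigl(|z'-z|^3+|z'-z|^4\bigr). \tag{11}$$

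Fix $0<h<1$ and put $\tau_0=0$. Let $\tau_{i+1}$ be the first $j>\tau_i$ with $|z_j-z_{\tau_i}|\ge h$, or $\tau$ if that comes earlier. Let $J$ be the number of steps needed to reach $\tau$.

The first two moments of $\mu_j$, namely $(a_j,\,a_j^2+b_j^2)$, form a martingale which is bounded in $L^2$ uniformly in $n$. In every step except the last it moves by at least $ch$, where $c$ depends only on $G$. By orthogonality of martingale increments,
$$EJ\le C/h^2 .$$

Each step of $z$ has length at most $h+2\varepsilon_n$, except the last, whose length is at most $h+2e_\tau$. Write $\pi_i=\pi_{z_{\tau_i}}$. By (9) and (11),
$$\Bigl|u(z_\tau)-u(z_0)-\sum_{i<J}\bigl[\mu_{\tau_{i+1}}(\pi_i)-\mu_{\tau_i}(\pi_i)\bigr]\Bigr|\le J\bigl(Ch^3+o(1)\bigr)+CR_n .$$
The sum has expectation zero, because $\pi_i$ and the event $\{i<J\}$ are known at time $\tau_i$. Hence $\limsup_n|Eu(z_\tau)-u(z_0)|\le Ch$. Since $h$ is arbitrary,
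$$Eu(z_\tau)\to u(z_0)=L(\chi).$$

Now take $G=[-T,T]\times[1/T,T]$ with $T>1$. Since $E(a_\tau^2+b_\tau^2)=1$, the probability that $|a_\tau|>T$ or $b_\tau>T$ is at most $T^{-2}$. Outside an event of probability $T^{-2}+o(1)$ we therefore have $b_\tau<1/T$. In that case both $u(z_\tau)$ and $\mu_\tau(\chi)$ are within $\|\chi'\|_\infty/T$ of $\chi(a_\tau)$. As $E\mu_\tau(\chi)=E\chi(Y)$, we obtain
$$\limsup_n|E\chi(Y)-L(\chi)|\le\frac{2\|\chi'\|_\infty}{T}+\frac{2\|\chi\|_\infty}{T^2}.$$
Letting $T\to\infty$ finishes the proof. ∎

**5.4. *Remark***

Every standardized law of $\mathcal P$ with a finite fourth moment occurs in Theorem 5.2. Gauss's law is given by $N/\sqrt n$. For $\kappa>4$, take the function of 4.3.3. By Theorem 3.2, the sequence with collectives all equal to $V$ is regular of order four.

For any experiment, let $M$ count the indices $\nu$ for which exactly one of $X_\nu,X'_\nu$ lies in $\Gamma$. The Efron–Stein inequality gives
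$$\operatorname{Var}Y_n\le\tfrac12E[D_n^2M]\le\tfrac12\,(ED_n^4)^{1/2}\,(2s_n^2+1).$$
Regularity of order four therefore forces $s_n\to\infty$, and Theorem 3.2 gives convergence of the skewness and the kurtosis. In particular, Student's laws show that the vanishing of the skewness alone does not imply Gauss's law.

## § 6. Case of uniformly bounded variance

**6.1.** Let $\mathcal C$ now be the class of all distributions on a given Borel set. Suppose that $\operatorname{Var}Y_n\le1$ in every experiment. Any bounded non-constant statistic can be normalized in this way, by dividing it by the supremum of its standard deviations.

Call a sequence of experiments *proper* if the variance stays away from zero, and suppose that proper sequences exist. No negligibility is assumed.

**6.2. Theorem**

*Under these hypotheses the following statements are equivalent.*

**1°** *The non-degenerate weak limits of $Y_n-EY_n$, along all sequences of experiments, belong to at most countably many types.*

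**2°** *The skewness and the kurtosis have finite limits which are the same for all proper sequences.*

**3°** *Along every proper sequence, the skewness tends to $0$ and the kurtosis to $3$.*

**4°** *Along every proper sequence, uniformly in $u$,*
$$P(\widetilde Y_n\le u)\longrightarrow\frac1{\sqrt{2\pi}}\int_{-\infty}^ue^{-t^2/2}\,dt .$$

**6.3. *Proof***

Let $\delta_n$ be the supremum of the changes in $Y_n$ caused by altering one observation. Consider experiments in which one collective is carried by two points, with weights $p$ and $1-p$, and all the others are point masses. Taking $p=\frac12$ shows that $\delta_n\le2$.

If $\delta_n$ does not tend to zero, these experiments give proper sequences with two-point limits, for every $0<p<1$. All four statements are then false.

We may therefore suppose that $\delta_n\to0$. Every sequence is then regular, and every proper sequence is regular of order four.

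We use the John–Nirenberg inequality for martingales.[10] It states that if
$$E\bigl[(Y-E[Y\mid\mathcal F_{j-1}])^2\bigm|\mathcal F_j\bigr]\le B^2\quad\text{for all }j,$$
then $E\exp(c|Y-EY|/B)\le C$, with absolute constants. Here the left side is at most $1+\delta_n^2$, because each $\mu_j$ is itself the law of $Y$ in an experiment. Thus $Y_n-EY_n$ has a uniformly bounded exponential moment. Weak convergence entails convergence of all moments, and no limit can be of type IV or V.

Under 1°, Theorem 4.2 now shows that every subsequential limit of $\widetilde Y_n$ along a proper sequence is standard Gaussian. This gives 4°, the uniformity in $u$ following from the continuity of the limit. Under 2°, Theorem 5.2 gives 4° in the same way.

Conversely, 4° implies 1°, since a sequence with a non-degenerate limit is eventually proper. It implies 3° by convergence of moments, and 3° implies 2°. ∎

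---

**Notes**

[1] R. von Mises, Les lois de probabilité pour les fonctions statistiques, *Ann. Inst. H. Poincaré* 6 (1936), 185–212.

[2] Y. Garti, *Les lois de probabilité pour les fonctions statistiques (cas de collectifs à plusieurs dimensions)*, doctoral thesis, University of Istanbul; posted on arXiv in July 2021.

[3] See B. Jourdain and A. Tse, arXiv:2002.01458; R. Flenghi and B. Jourdain, *Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting*, arXiv:2204.06482; and the references there.

[4] E. Mammen, Bootstrap, wild bootstrap, and asymptotic normality, *Probab. Theory Related Fields* 93 (1992). Z. Fang and A. Santos, Inference on directionally differentiable functions, *Rev. Econ. Stud.* 86 (2019).

[5] P. de Jong, *J. Multivariate Anal.* 34 (1990). D. Nualart and G. Peccati, *Ann. Probab.* 33 (2005). S. Bourguin, S. Campese, N. Leonenko and M. Taqqu, Four moments theorems on Markov chaos, *Ann. Probab.* 47 (2019).

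[6] The curves are those of K. Pearson, *Phil. Trans. Roy. Soc. A* 186 (1895) and 197 (1901). For the stochastic equations see E. Wong, *Proc. Sympos. Appl. Math.* 16 (1964); D. Dufresne, *Scand. Actuar. J.* (1990); J. Paulsen, *Stochastic Process. Appl.* 46 (1993); P. Baldi, E. Casadio Tarabusi, A. Figà-Talamanca and M. Yor, *Rev. Mat. Iberoamericana* 17 (2001).

[7] T. Björk and B. J. Christensen, Interest rate dynamics and consistent forward rate curves, *Math. Finance* 9 (1999).

[8] D. Lamberton and G. Pagès, Recursive computation of the invariant distribution of a diffusion, *Bernoulli* 8 (2002). R. Salem and A. Zygmund, On lacunary trigonometric series, *Proc. Nat. Acad. Sci. USA* 33 (1947).

[9] J. Baik, P. Deift and K. Johansson, *J. Amer. Math. Soc.* 12 (1999).

[10] A. M. Garsia, *Martingale Inequalities*, Benjamin, 1973, Chapter III.
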